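# When Is Cycle Consistency Free? Bidirectional Gromov–Monge versus Gromov–Wasserstein

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributions on different spaces are often matched by learning two maps, one in each direction, that are meant to invert each other. The bidirectional Gromov–Monge distance $\mathsf D_p$ of Zhang, Mroueh, Goldfeld and Sriperumbudur promotes this through a cross distortion term instead of a constraint. We ask whether that term succeeds when the spaces are not isomorphic. For atomless measures, mutually inverse maps approach the optimum exactly when $\mathsf D_p$ is three times the Gromov–Wasserstein distance. We prove that this identity holds for all spaces if and only if $p\le \log 2/\log(3/2)=1.7095\ldots$, and for all Euclidean distributions if and only if $p\le 1.7095\ldots$ or $p=2$. We also find the sharp comparison constant for every weight on the cross term, and show that raising the weight can destroy cycle consistency. Above the threshold, for non-even $p$, there are smooth densities for which every near-optimal round trip moves nearly every point by nearly the diameter. The Euclidean examples come from the Hardy–Littlewood majorant problem and from Burkholder's extremal martingales.

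## 1 Introduction

Comparing distributions on different spaces usually calls for a correspondence as well as a number. The Gromov–Wasserstein (GW) distance (Mémoli, 2011) expresses the correspondence as a coupling. Cycle GANs (Zhu et al., 2017) express it as two maps $f:\mathcal X\to\mathcal Y$ and $g:\mathcal Y\to\mathcal X$, trained so that a round trip returns to its starting point.

Zhang et al. (2021) joined these views in the bidirectional Gromov–Monge (BGM) distance $\mathsf D_p$. It minimizes, over measure preserving maps, the sum of the $L^p$ distortions of $f$ and $g$ and a cross distortion that is responsible for cycle consistency. They proved that when the distance is zero, suitable minimizing sequences converge to mutually inverse isometries.

In applications the distance is positive, and it is then unclear whether the objective favors inverse maps at all. Two maps that disagree might achieve a smaller cross distortion than any consistent pair. This work determines the exponents for which they can lower the total cost. Set

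$$p_*:=\frac{\log 2}{\log(3/2)}=1.7095\ldots$$

Our contributions, all for atomless measures, are as follows.

- In Section 3.1 we prove the sharp bounds $\min\{3,2^{1+1/p}\}\,\mathsf{GW}_p\le \mathsf D_p\le 3\,\mathsf{GW}_p$, and their analogue for any weight on the cross term. Exact cycle consistency costs nothing on all spaces if and only if (iff) $p\le p_*$.
- In Section 3.2 we prove the main result. For Euclidean distributions of unrestricted dimension, the corresponding set of exponents is exactly $[1,p_*]\cup\{2\}$.
- In Section 4 we treat the unbalanced divergence of order one. With Wasserstein penalties of weight $\lambda$, it equals $3\,\mathsf{GW}_1$ on all spaces iff $\lambda\geq3$. With kernel penalties it converges to $3\,\mathsf{GW}_1$ as $\lambda\to\infty$.

## 2 Background and Preliminaries

### 2.1 Notations

A metric measure (mm) space is a compact metric space with a fully supported Borel probability measure. Throughout, $1\le p<\infty$, and $(\mathcal X,d_{\mathcal X},P)$ and $(\mathcal Y,d_{\mathcal Y},Q)$ are mm spaces **without atoms**. The variables $X,X'\sim P$ and $Y,Y'\sim Q$ are independent, and $\Pi(P,Q)$ is the set of couplings.

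For finite signed measures on $\mathcal X\times\mathcal Y$, define the symmetric bilinear form

$$\mathcal E(\pi,\gamma):=\iint \big|d_{\mathcal X}(x,x')-d_{\mathcal Y}(y,y')\big|^p\,d\pi(x,y)\,d\gamma(x',y').$$

On probability measures it is jointly weakly continuous, and we write $\mathsf{dis}:=\mathcal E^{1/p}$. The GW distance is $\mathsf{GW}_p:=\min_{\pi\in\Pi(P,Q)}\mathsf{dis}(\pi,\pi)$.

A metric $d$ has *negative type* if $d(x,x_0)+d(x',x_0)-d(x,x')$ is a positive semidefinite (PSD) kernel. Subsets of Hilbert space have this property. A *Euclidean pair* consists of two measures with smooth, compactly supported densities on a common $\mathbb R^d$, each viewed as an mm space on its support.

### 2.2 The Bidirectional Gromov–Monge Distance

A *Monge pair* $(f,g)$ consists of Borel maps with $f_\sharp P=Q$ and $g_\sharp Q=P$. It is *cycle consistent* if $g\circ f$ and $f\circ g$ are almost surely the identity.

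**Definition 1 (Weighted BGM distance).** For $w>0$, let

$$\begin{aligned}\Delta_{p,w}(f,g):={}&\big\|d_{\mathcal X}(X,X')-d_{\mathcal Y}(f(X),f(X'))\big\|_p+\big\|d_{\mathcal X}(g(Y),g(Y'))-d_{\mathcal Y}(Y,Y')\big\|_p\\&+w\,\big\|d_{\mathcal X}(X,g(Y))-d_{\mathcal Y}(f(X),Y)\big\|_p ,\end{aligned}$$

and let $\mathsf D_{p,w}$ be the infimum of $\Delta_{p,w}$ over Monge pairs. The distance of Zhang et al. (2021) is $\mathsf D_p:=\mathsf D_{p,1}$.

With $\pi_f:=(\mathrm{id},f)_\sharp P$ and $\gamma_g:=(g,\mathrm{id})_\sharp Q$, the three norms are $\mathsf{dis}(\pi_f,\pi_f)$, $\mathsf{dis}(\gamma_g,\gamma_g)$ and $\mathsf{dis}(\pi_f,\gamma_g)$. The standard approximation of couplings by invertible maps gives the following (see Appendix A.1).

**Proposition 1 (Relaxation).**

1. $\mathsf D_{p,w}=\min_{\pi,\gamma\in\Pi(P,Q)}\big\{\mathsf{dis}(\pi,\pi)+\mathsf{dis}(\gamma,\gamma)+w\,\mathsf{dis}(\pi,\gamma)\big\}$.
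2. The infimum of $\Delta_{p,w}$ over cycle consistent pairs is $(2+w)\mathsf{GW}_p$.
3. Every Monge pair satisfies $w\,\|d_{\mathcal X}(X,g(f(X)))\|_p\ge(2+w)\mathsf{GW}_p-\Delta_{p,w}(f,g)$.

We say that *cycle consistency is free* if $\mathsf D_{p,w}=(2+w)\mathsf{GW}_p$. In that case some minimizing sequence consists of exactly inverse maps. Otherwise, by part 3, the round-trip error stays away from zero along every minimizing sequence.

## 3 Cycle Consistency Across Metric Measure Spaces

### 3.1 A Sharp Comparison with the GW Distance

The first two distortions are at least $\mathsf{GW}_p$, but the cross distortion can be far smaller. However, every mixture of two couplings competes in the GW problem. A saving in the cross term must therefore be paid for in the other two.

**Lemma 1 (Mixing inequality).** Suppose $\mathsf{GW}_p>0$. For $\pi,\gamma\in\Pi(P,Q)$, let $\tau:=\big(1-\mathcal E(\pi,\gamma)/\mathsf{GW}_p^p\big)_+$. Then

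$$\mathsf{dis}(\pi,\pi)+\mathsf{dis}(\gamma,\gamma)+w\,\mathsf{dis}(\pi,\gamma)\ge\big[(1-\tau)(2+w)+\tau\,2^{1+1/p}\big]\,\mathsf{GW}_p .$$

**Theorem 1 (General spaces).** For all $p$ and $w$,

$$\min\{2+w,\;2^{1+1/p}\}\,\mathsf{GW}_p\le\mathsf D_{p,w}\le(2+w)\,\mathsf{GW}_p,$$

and the constant on the left is optimal. Hence cycle consistency is free for all pairs of spaces iff

$$w\le w_p:=2^{1+1/p}-2 .$$

In particular, $\mathsf D_p=3\,\mathsf{GW}_p$ for all pairs of spaces iff $p\le p_*$.

Both results are proved in Appendix A.2. The condition is an *upper* bound on the weight of the term that is meant to enforce consistency.

**Remark 1 (An objective that works for every $p$).** One may add the $p$th powers of the three distortions instead. With $\mu=(\pi+\gamma)/2$,

$$\mathcal E(\pi,\pi)+\mathcal E(\gamma,\gamma)+w\,\mathcal E(\pi,\gamma)=2w\,\mathcal E(\mu,\mu)+\big(1-\tfrac w2\big)\big(\mathcal E(\pi,\pi)+\mathcal E(\gamma,\gamma)\big).\tag{1}$$

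For $w\le2$, the minimum over couplings is thus $(2+w)\mathsf{GW}_p^p$, whatever the value of $p$.

### 3.2 Euclidean Spaces

The extremal example for Theorem 1 uses the metric of a complete bipartite graph, which is far from Euclidean. At $p=2$, Euclidean geometry does rule out such behavior. Our main result says that it helps at no other exponent. Let $\kappa(p,w)$ be the infimum of $\mathsf D_{p,w}/\mathsf{GW}_p$ over Euclidean pairs of all dimensions with $\mathsf{GW}_p>0$.

**Theorem 2 (Euclidean spaces).** The identity $\mathsf D_p=3\,\mathsf{GW}_p$ holds for all Euclidean pairs iff

$$p\in[1,p_*]\cup\{2\}.$$

More precisely, for every $w>0$:

1. If $p=2$, cycle consistency is free whenever both metrics have negative type.
2. If $p$ is not an even integer, then $\kappa(p,w)=\min\{2+w,\,2^{1+1/p}\}$.
3. If $p\ge4$ is an even integer, then $\kappa(p,w)\le 2^{1/p}\big(2+\frac{w}{p-1}\big)$.

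Thus $\kappa(2,1)=3$, although $\kappa(p,1)\to2\sqrt2$ as $p\to2$. In the setting of part 2, the failure of cycle consistency can be as large as the space allows.

**Theorem 3 (Maximal round-trip error).** Suppose $p$ is not an even integer and $w>w_p$. For every $\eta>0$ there are a Euclidean pair and $\delta>0$ such that every Monge pair with $\Delta_{p,w}(f,g)\le\mathsf D_{p,w}+\delta$ satisfies

$$\mathbb P\Big(\|X-g(f(X))\|\ge(1-\eta)\,\mathsf{diam}(\mathcal X)\Big)\ge1-\eta .$$

The proofs are in Appendices A.3 and A.4. We first construct PSD kernels with two alignments whose cross distortion is small. We then turn the kernels into Euclidean distances in such a way that *no* coupling has distortion much below $2^{-1/p}$ times that of the two alignments. This step cannot lose a constant factor, since any loss would move the threshold $p_*$.

On the positive side, the convergence of minimizing sequences extends from distance zero to positive distances (see Appendix A.5).

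**Corollary 1 (Minimizing sequences).** Suppose that $w<w_p$, or that $p=2$ and both metrics have negative type. Let $(f_n,g_n)$ be a minimizing sequence for $\mathsf D_{p,w}$. Then all weak limit points of $\pi_{f_n}$ and $\gamma_{g_n}$ are optimal GW couplings. If the optimal coupling is unique and is induced by a cycle consistent pair $(f,g)$, then $f_n\to f$, $g_n\to g$, $g_n\circ f_n\to\mathrm{id}$ and $f_n\circ g_n\to\mathrm{id}$ in probability.

The examples for Theorem 2 are high dimensional. The next result, proved in Appendix A.6, shows that the dimension matters, and that failure already occurs in the plane.

**Proposition 2 (Low dimensions).** For measures on $\mathbb R$, cycle consistency is free for all $p\in[1,2]$ and $w>0$. For every $p\ge33$, there is a Euclidean pair in $\mathbb R^2$ with $\mathsf D_p<3\,\mathsf{GW}_p$.

### 3.3 Relation to Past Works

**Gromov–Monge distances.** Mémoli and Needham (2022, Theorem 2) proved that the one-map Gromov–Monge distance equals $\mathsf{GW}_p$ for atomless measures. Hur et al. (2021, Theorem 3) proved the same for their reversible distance, which imposes $\pi_f=\gamma_g$ as a constraint. The first two parts of Proposition 1 rest on the same approximation. These results give $2\,\mathsf{GW}_p\le\mathsf D_p\le3\,\mathsf{GW}_p$, but do not say what is gained by letting the couplings differ.

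**Bilinear relaxation.** Minimizing $\mathcal E(\pi,\gamma)$ alone gives the bilinear relaxation of GW. It is exact when $\pi\mapsto\mathcal E(\pi,\pi)$ is concave on couplings, as for the square loss with metrics of negative type (Konno, 1976; Redko et al., 2020; Séjourné et al., 2021; Vayer, 2026). Part 1 of Theorem 2 follows directly from that known argument. Theorem 1 needs no concavity, and its identity holds even when the bilinear relaxation is arbitrarily loose.

**Tools from harmonic analysis.** For non-even $p$, replacing Fourier coefficients by their moduli can decrease an $L^p$ norm (Hardy and Littlewood, 1935; Boas, 1962), and products amplify the effect (Bachelis, 1973; Fournier, 1974). We include a proof of the version that we need. For even $p$ we use the sharpness of Burkholder's (1984) inequality. Simulating a martingale by widely separated frequencies is an idea of Bourgain (1983).

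## 4 The Unbalanced Divergence

For computation, Zhang et al. (2021) take $p=1$ and replace measure preservation by penalties. With all Borel maps allowed and equal penalty weights, their divergence is

$$\mathsf{UD}_\lambda:=\inf_{f,g}\ \Delta_{1,1}(f,g)+\lambda\,\mathsf D_{\mathcal X}(g_\sharp Q\|P)+\lambda\,\mathsf D_{\mathcal Y}(f_\sharp P\|Q).$$

Taking the 1-Wasserstein distance $\mathsf W_1$ as the penalty gives their minimax game with Lipschitz witness functions. Taking maximum mean discrepancies (MMDs) gives their generalized MMD.

**Theorem 4 (Unbalanced divergences).**

1. With $\mathsf W_1$ penalties, $\mathsf{UD}_\lambda=3\,\mathsf{GW}_1$ for all pairs of spaces iff $\lambda\ge3$.
2. With MMD penalties for continuous characteristic kernels, $\mathsf{UD}_\lambda\uparrow3\,\mathsf{GW}_1$ as $\lambda\to\infty$.

See Appendix A.7 for the proof. Part 1 expresses $\mathsf{GW}_1$ exactly as an unconstrained problem over two maps.

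## 5 Conclusion

We determined the exponents for which the BGM objective is always compatible with cycle consistency. They form the interval $[1,p_*]$ for general spaces, and Euclidean geometry adds only the point $2$. At these exponents the BGM distance is three times the GW distance, which supports the choice $p=1$ made for the generalized MMD. We have not determined the exact value of $\kappa(p,1)$ for even $p\ge4$, or the set of good exponents in a fixed dimension.

## A Proofs

For a pair of couplings we abbreviate $a:=\mathsf{dis}(\pi,\pi)$, $b:=\mathsf{dis}(\gamma,\gamma)$ and $c:=\mathsf{dis}(\pi,\gamma)$. We write $G:=\mathsf{GW}_p$, so that $a,b\ge G$.

### A.1 Proof of Proposition 1

Fix $\pi\in\Pi(P,Q)$ and finite Borel partitions $(\mathcal X_i)$ and $(\mathcal Y_j)$ into cells of diameter at most $\delta$. Since there are no atoms, we can split $\mathcal X_i=\bigsqcup_j\mathcal X_{ij}$ and $\mathcal Y_j=\bigsqcup_i\mathcal Y_{ij}$ so that

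$$P(\mathcal X_{ij})=Q(\mathcal Y_{ij})=\pi(\mathcal X_i\times\mathcal Y_j).$$

Atomless standard measure spaces of equal finite mass are isomorphic modulo null sets. Mapping each $\mathcal X_{ij}$ to $\mathcal Y_{ij}$ by such an isomorphism gives a cycle consistent pair, and $\pi_f\to\pi$ weakly as $\delta\to0$.

Every cycle consistent pair has $\gamma_g=\pi_f$. Thus both $\{\pi_f\}$ and $\{\gamma_g\}$ are dense in the compact set $\Pi(P,Q)$. Parts 1 and 2 follow from the continuity of $\mathcal E$.

For part 3, replace $Y$ by $f(X')$ in the cross term. The triangle inequality gives

$$c=\big\|d_{\mathcal X}(X,g(f(X')))-d_{\mathcal Y}(f(X),f(X'))\big\|_p\ge a-\big\|d_{\mathcal X}(X',g(f(X')))\big\|_p .$$

Now use $a,b\ge G$. ∎

### A.2 Proofs of Lemma 1 and Theorem 1

**Proof of Lemma 1.** Rescale so that $G=1$. If $\tau=0$, then $a,b,c\ge1$ and we are done. Otherwise $c^p=1-\tau$. For $t\in[0,1]$, the coupling $t\pi+(1-t)\gamma$ has cost at least $1$, so

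$$t^2(a^p-1)+(1-t)^2(b^p-1)\ge2t(1-t)\,\tau .$$

Dividing by $t(1-t)$ and taking the infimum over $t\in(0,1)$ gives $(a^p-1)(b^p-1)\ge\tau^2$. Since $(1+u)(1+v)\ge(1+\sqrt{uv})^2$ for $u,v\ge0$, we get $(ab)^p\ge(1+\tau)^2$. Therefore

$$a+b+wc\ge2\sqrt{ab}+wc\ge2(1+\tau)^{1/p}+w(1-\tau)^{1/p}.$$

The right side is concave in $\tau\in[0,1]$, with endpoint values $2+w$ and $2^{1+1/p}$. ∎

**Proof of Theorem 1.** The two bounds follow from Proposition 1 and Lemma 1.

For optimality, let $\mathcal X=\mathcal Y=\{\pm1\}\times\{1,\dots,N\}\times[0,1]$, with the uniform measure. Within each of the $2N$ intervals, use the usual distance. For points in different intervals with signs $s,s'$, set

$$d_{\mathcal X}=\frac{3-ss'}2,\qquad d_{\mathcal Y}=\frac{3+ss'}2 .$$

These values lie in $\{1,2\}$, so both functions are metrics.

Write $s,\bar s$ for the signs of $x,y$, and let $m_\pi:=\int s\bar s\,d\pi$. Under $\pi\otimes\gamma$, outside an event of probability at most $1/N$,

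$$|d_{\mathcal X}-d_{\mathcal Y}|=\tfrac12(1+s\bar s\,s'\bar s')\in\{0,1\}.$$

Hence $\mathcal E(\pi,\gamma)=\frac12(1+m_\pi m_\gamma)+O(1/N)$ uniformly, and $G\to2^{-1/p}$ as $N\to\infty$. Choosing $m_\pi=1$ and $m_\gamma=-1$ gives $\mathsf D_{p,w}\le2+o(1)$. Together with the upper bound, this shows that the lower constant cannot be improved. Finally, $w_p\ge1$ iff $p\le p_*$. ∎

### A.3 Proofs of Theorems 2 and 3

We reproduce the behavior of the preceding example in Euclidean space, starting from the following finite objects.

**Definition 2 (Models).** A *model* consists of a finite set $\Omega$, a permutation $T$ of $\Omega$, an even integer $M$ with $T^M=\mathrm{id}$, and two symmetric PSD kernels $A,B$ on $\Omega$. For independent uniform $\omega,\omega'\in\Omega$ and $i,j\in\mathbb Z_M$, let

$$e(i,j):=\big\|A(\omega,\omega')-B(T^i\omega,T^j\omega')\big\|_p .$$

A number $t\ge0$ is *attainable* if, for every $\epsilon>0$, some model satisfies

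$$e(0,0),\,e(1,1)\le1+\epsilon,\qquad e(0,1)\le t+\epsilon,\qquad e(i,j)\ge1-\epsilon\ \text{ whenever } i\equiv j \pmod 2 .\tag{2}$$

The next three lemmas are proved in Appendix A.4.

**Lemma 2 (Non-even exponents).** If $p$ is not an even integer, then $0$ is attainable.

**Lemma 3 (Large exponents).** If $p\ge2$, then $1/(p-1)$ is attainable.

**Lemma 4 (Euclidean realization).** Let $t$ be attainable and $\epsilon\in(0,1)$. There are a Euclidean pair and Borel functions $\chi_{\mathcal X},\chi_{\mathcal Y}$ with values $\pm1$ such that the following hold, where $m_\pi:=\int\chi_{\mathcal X}(x)\chi_{\mathcal Y}(y)\,d\pi$.

- (a) Some pair of couplings has $a,b\le1+\epsilon$ and $c\le t+\epsilon$.
- (b) Every pair of couplings with $a,b\le4$ has $\mathcal E(\pi,\gamma)\ge\frac12(1+m_\pi m_\gamma)-\epsilon$.
- (c) If $\chi_{\mathcal X}(x)\ne\chi_{\mathcal X}(x')$, then $\|x-x'\|\ge(1-\epsilon)\,\mathsf{diam}(\mathcal X)$.

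**Proof of Theorem 2.** For part 1, write

$$d_{\mathcal X}(x,x')=u(x)+u(x')-A(x,x'),\qquad d_{\mathcal Y}(y,y')=v(y)+v(y')-B(y,y'),$$

with $A,B$ continuous and PSD. The measure $\sigma=\pi-\gamma$ has zero marginals. So $\sigma\otimes\sigma$ annihilates every function that omits one of the four variables $x,y,x',y'$. Expanding the square and using the Schur product theorem,

$$a^2+b^2-2c^2=\mathcal E(\sigma,\sigma)=-2\iint A(x,x')B(y,y')\,d\sigma\,d\sigma\le0 .$$

Thus $c\ge G$, and cycle consistency is free.

Next, apply Lemma 4. By (a), $G\le1+\epsilon$. Applying (b) with $\pi=\gamma$ optimal, and using (a) once more, we obtain

$$G^p\ge\tfrac12-\epsilon,\qquad \mathsf D_{p,w}\le2+wt+(2+w)\epsilon .\tag{3}$$

Hence $\kappa(p,w)\le2^{1/p}(2+wt)$ for every attainable $t$. Part 2 follows from Lemma 2 and Theorem 1, and part 3 follows from Lemma 3.

Now take $w=1$. The identity holds for $p\le p_*$ by Theorem 1, and for $p=2$ by part 1. It fails for non-even $p>p_*$ by part 2. For even $p\ge4$ it fails because $\kappa(p,1)\le2^{1/4}\cdot\frac73<3$. ∎

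**Proof of Theorem 3.** Use Lemma 4 with $t=0$, and take $\delta=\epsilon$. The limits below are as $\epsilon\to0$, uniformly over Monge pairs with $\Delta_{p,w}\le\mathsf D_{p,w}+\delta$. Let $\pi=\pi_f$ and $\gamma=\gamma_g$.

By (3), $a+b+wc\le2+o(1)\le(2^{1+1/p}+o(1))G$. Since $2+w>2^{1+1/p}$, Lemma 1 forces $\tau\to1$, and so $c\to0$. Property (b) then gives $m_\pi m_\gamma\to-1$.

Because $f(X)\sim Q$, the signs

$$\chi_{\mathcal X}(X)\,\chi_{\mathcal Y}(f(X))\quad\text{and}\quad\chi_{\mathcal X}(g(f(X)))\,\chi_{\mathcal Y}(f(X))$$

have means $m_\pi$ and $m_\gamma$. They therefore differ with probability tending to one. Property (c) completes the proof. ∎

### A.4 Complementary Proofs for Theorems 2 and 3

#### A.4.1 Proof of Lemma 2

Let $m=\lfloor p\rfloor+2$, and let $r_1,\dots,r_m$ be independent uniform signs. For $\eta>0$, define on $\{\pm1\}^{m-1}$

$$F_\pm:=1+\eta\,(r_1+\dots+r_{m-1}\pm r_1\cdots r_{m-1}).$$

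Conditioning on the product $r_1\cdots r_m$ shows that

$$\|F_+\|_p^p-\|F_-\|_p^p=2\,\mathbb E\Big[r_1\cdots r_m\,\big|1+\eta(r_1+\dots+r_m)\big|^p\Big].\tag{4}$$

We claim that (4) is negative for some $\eta$. If $p$ is not an integer, Taylor expansion shows that it equals

$$2p(p-1)\cdots(p-m+1)\,\eta^m+O(\eta^{m+1}).$$

Exactly one factor is negative, so any small $\eta$ works.

If $p$ is odd, take $\eta=1/(m-1)$. The quantity inside the absolute value is then negative only when all $r_k=-1$, where it equals $-\eta$. Its $p$th power has degree less than $m$, and so is orthogonal to $r_1\cdots r_m$. Hence (4) equals $2^{2-m}(-1)^m\eta^p$, which is negative because $m$ is odd.

Fix such an $\eta$, and let $H_\pm:=F_\pm^{\otimes n}/\|F_-\|_p^n$ on the group $\mathbb G=\{\pm1\}^{(m-1)n}$. Then $\|H_-\|_p=1$, and $\|H_+\|_p\to0$ as $n\to\infty$. The Fourier–Walsh coefficients of $H_+$ are the moduli of those of $H_-$. Therefore

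$$A:=\tfrac12\,ss'\,(H_++H_-)(xx'),\qquad B:=\tfrac12\,ss'\,(H_+-H_-)(xx')$$

are PSD kernels in $(x,s),(x',s')\in\Omega:=\mathbb G\times\{\pm1\}$. Let $T$ flip $s$, and let $M=2$. Then $e(0,0)=e(1,1)=1$ and $e(0,1)=\|H_+\|_p$, which gives (2) with $t=0$. ∎

#### A.4.2 Proof of Lemma 3

Fix $t>1/(p-1)$. We use the sharpness of Burkholder's inequality for dyadic martingales (Burkholder, 1984; Hytönen et al., 2016, Chapter 4). It provides $n$, fixed signs $\sigma_1,\dots,\sigma_n$ and real multilinear polynomials $v_k$ such that, for independent uniform signs $r_k$,

$$\Big\|\sum_{k=1}^n\sigma_k\,v_k(r_1,\dots,r_{k-1})\,r_k\Big\|_p<t\,\Big\|\sum_{k=1}^n v_k(r_1,\dots,r_{k-1})\,r_k\Big\|_p .\tag{5}$$

We realize the two sums as derivatives of one PSD kernel along a flow, and then discretize the flow.

*Step 1 – Separating frequencies.* Let $\mathbb T=\mathbb R/\mathbb Z$, and let $\rho$ be a mollification of the triangle wave on $\mathbb T$ with slopes $\pm1$. On $\mathbb T^n$ define

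$$\Phi_k(\theta):=v_k\big(\rho'(\theta_1),\dots,\rho'(\theta_{k-1})\big)\,\rho(\theta_k),\qquad S:=\sum_k\partial_k\Phi_k,\qquad R:=\sum_k\sigma_k\,\partial_k\Phi_k .$$

By (5) and bounded convergence, $\|R\|_p<t\|S\|_p$ for a sufficiently fine mollification, which we fix.

For an integer $N$, consider the flow $(T_s\theta)_k=\theta_k+N^ks$. It preserves Lebesgue measure, satisfies $T_1=\mathrm{id}$, and has generator $L=\sum_kN^k\partial_k$. For kernels, $L_1$ and $L_2$ denote its action on the first and second argument.

Let $\theta*\theta'$ have $k$th coordinate $\theta_k$ if $\sigma_k=1$, and $\theta_k'$ otherwise. It is uniform on $\mathbb T^n$ when $\theta,\theta'$ are independent and uniform. Set

$$W(\theta,\theta'):=\sum_kN^{-k}\,\Phi_k(\theta*\theta').$$

Since $\Phi_k$ involves only the first $k$ coordinates, we have uniformly

$$(L_1+L_2)W=S(\theta*\theta')+O(1/N),\qquad(L_1-L_2)W=R(\theta*\theta')+O(1/N).\tag{6}$$

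*Step 2 – Completion to a PSD kernel.* Expanding $v_k$ into monomials writes $\Phi_k(\theta*\theta')$ as a finite sum of products of a function of $\theta$ and a function of $\theta'$. In each product, the factor containing $\rho$ depends on coordinates up to $k$, and the other depends on coordinates up to $k-1$.

Multiply the former by $N^{-k/2-1/4}$ and the latter by $N^{-k/2+1/4}$. Every resulting factor $\phi$ satisfies $\|\phi\|_\infty\|L\phi\|_\infty=O(N^{-1/2})$. Collecting the factors into vectors gives $W(\theta,\theta')=\langle\phi_1(\theta),\phi_2(\theta')\rangle$, in a dimension independent of $N$.

On $\mathbb T^n\times\{1,2\}$, with the uniform measure and the flow acting on $\theta$, define the PSD kernel

$$B\big((\theta,\iota),(\theta',\iota')\big):=\langle\phi_\iota(\theta),\phi_{\iota'}(\theta')\rangle .$$

When $\iota=\iota'$, both $L_1B$ and $L_2B$ are $O(N^{-1/2})$. The other two blocks are $W$ and its transpose. By (6), as $N\to\infty$,

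$$\alpha:=\|(L_1+L_2)B\|_p\to2^{-1/p}\|S\|_p,\qquad\beta:=\|(L_1-L_2)B\|_p\to2^{-1/p}\|R\|_p .$$

Fix $N$ so that $\beta<t\alpha$.

*Step 3 – Discretization.* Let $\psi(s,s'):=\|B-B(T_s\cdot,T_{s'}\cdot)\|_p$ and $\varphi(s):=\psi(s,s)$. The function $\psi$ is continuous, even, symmetric and subadditive on $\mathbb R^2$. In particular,

$$\varphi(s+s')\le\psi(s,s')+\psi(s',s)=2\,\psi(s,s').\tag{7}$$

As $s\to0$, we have $\varphi(s)=\alpha|s|+o(s)$ and $\psi(-s,s)=\beta|s|+o(s)$. The zeros of $\varphi$ thus form a discrete subgroup containing $\mathbb Z$, say $\ell^{-1}\mathbb Z$, and $\varphi$ has period $1/\ell$.

Let $M$ be a large multiple of $2\ell$, and put

$$h=\frac1{2M},\qquad T=T_{2h},\qquad A=B(T_h\cdot,T_h\cdot).$$

Then $A$ is PSD, $T^M=\mathrm{id}$, and $e(i,j)=\psi\big((2i-1)h,(2j-1)h\big)$. Hence

$$e(0,0)=e(1,1)=\alpha h+o(h),\qquad e(0,1)=\beta h+o(h).$$

If $i\equiv j\pmod 2$, then $(i+j-1)/M$ is an odd multiple of $1/M$. Every zero of $\varphi$ is an even multiple of $1/M$, and so lies at distance at least $2h$ from it. By (7), uniformly over such $i,j$,

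$$e(i,j)\ge\tfrac12\,\varphi\big((i+j-1)/M\big)\ge(1-o(1))\,\alpha h .$$

Divide both kernels by $\alpha h$ and fix $M$ large.

Finally, replace $\mathbb T^n$ by its grid subgroup of mesh $1/M'$, where $M'$ is a multiple of $M$. The grid is $T$-invariant, and the restricted kernels are PSD. The finitely many numbers $e(i,j)$ converge to their previous values as $M'\to\infty$. This gives (2), and $t>1/(p-1)$ was arbitrary. ∎

#### A.4.3 Proof of Lemma 4

A model controls only the couplings given by powers of $T$, while (b) concerns all couplings. Step 1 makes it useless to let the power depend on the point. Step 2 excludes all remaining couplings, and Step 3 converts the kernels into distances. We fix a model satisfying (2) with a tolerance much smaller than $\epsilon$, and then choose large parameters $K,n,\Lambda,R,N$ in that order.

*Step 1 – Independent copies.* Give

$$U:=\big(\{1,\dots,n\}\times\Omega\big)^K\times\mathbb Z_M$$

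the uniform measure. Write its points as $(z,s)$ with $z=(u_k,\omega_k)_{k\le K}$, and set $\chi(z,s)=(-1)^s$. Define

$$A_1\big((z,s),(z',s')\big):=\Big(\frac nK\Big)^{1/p}\sum_{k=1}^K\mathbf 1\{u_k=u_k'\}\,A(T^s\omega_k,T^{s'}\omega_k'),$$

and define $B_1$ from $B$ in the same way. Both kernels are PSD. Let $\mathcal E_1$ be the form $\mathcal E$ with $A_1,B_1$ in place of the metrics.

Call a coupling of $U$ with itself *vertical* if it preserves $z$. It is then the law of $((z,s),(z,s+J))$ for a random $J\in\mathbb Z_M$, which may depend on $(z,s)$. The variables $\xi_k:=(u_k,\tilde\omega_k)$, where $\tilde\omega_k:=T^s\omega_k$, are independent and uniform.

Draw independently from two vertical couplings $\pi,\gamma$, marking the second draw with primes. Put

$$H_k:=A(\tilde\omega_k,\tilde\omega_k')-B(T^J\tilde\omega_k,T^{J'}\tilde\omega_k').$$

These variables are bounded in terms of the model, and the constants in this step depend only on the model and $p$. Two or more of the events $\{u_k=u_k'\}$ occur with probability at most $K^2/n^2$. Therefore

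$$\mathcal E_1(\pi,\gamma)=\frac1K\sum_{k=1}^K n\,\mathbb E\big[\mathbf 1\{u_k=u_k'\}\,|H_k|^p\big]+O(K^{p+1}/n).$$

Let $q_i=\mathbb P(J=i)$ and $q_{ki}(\xi)=\mathbb P(J=i\mid\xi_k=\xi)$, and define $q'_j,q'_{kj}$ from $J'$. The $k$th summand equals

$$\mathbb E\sum_{i,j}q_{ki}(u,\omega)\,q'_{kj}(u,\omega')\,\big|A(\omega,\omega')-B(T^i\omega,T^j\omega')\big|^p,$$

where $u,\omega,\omega'$ are independent and uniform.

For fixed $i$, the variables $q_{ki}(\xi_k)-q_i$ are the projections of $\mathbf 1\{J=i\}$ onto the spaces of centered functions of $\xi_k$. These spaces are mutually orthogonal, so Bessel's inequality gives $\sum_k\mathbb E|q_{ki}-q_i|^2\le1$. Hence $K^{-1}\sum_k\mathbb E|q_{ki}-q_i|\le K^{-1/2}$, and likewise for $q'$. We conclude that, uniformly over vertical couplings,

$$\mathcal E_1(\pi,\gamma)=\sum_{i,j}q_i\,q_j'\,e(i,j)^p+O\big(K^{-1/2}+K^{p+1}/n\big).\tag{8}$$

Here $m_\pi=\mathbb E(-1)^J$, so $\mathbb P(J\equiv J' \bmod 2)=\frac12(1+m_\pi m_\gamma)$. By (2) and (8), the inequality in (b) holds for all vertical couplings, with arbitrarily small error. The couplings $J\equiv0$ and $J'\equiv1$ satisfy (a), also with arbitrarily small error.

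*Step 2 – Excluding other couplings.* Let $h$ be a positive injective function of $z$. Add $\Lambda h(z)h(z')$ to both $A_1$ and $B_1$, obtaining PSD kernels $A_2,B_2$ and a form $\mathcal E_2$. This leaves the costs of vertical couplings unchanged.

Let $\pi_\Lambda,\gamma_\Lambda$ be any couplings with $\mathcal E_2(\pi_\Lambda,\pi_\Lambda)\le5^p$ and $\mathcal E_2(\gamma_\Lambda,\gamma_\Lambda)\le5^p$. For $\zeta=((z,s),(\bar z,\bar s))$ with $z\ne\bar z$, the single term indexed by $(\zeta,\zeta)$ gives

$$\pi_\Lambda(\zeta)^2\,\big|\Lambda\big(h(z)^2-h(\bar z)^2\big)+O(1)\big|^p\le5^p .$$

The same holds for $\gamma_\Lambda$. Thus every subsequential limit $(\pi,\gamma)$ as $\Lambda\to\infty$ is vertical. Discarding the nonnegative terms that involve such a $\zeta$ gives, along the subsequence,

$$\liminf\mathcal E_2(\pi_\Lambda,\gamma_\Lambda)\ge\mathcal E_1(\pi,\gamma).$$

By compactness and the continuity of $m_\pi$, a large $\Lambda$ yields (a) and (b) for $\mathcal E_2$, with $5$ in place of $4$ and with arbitrarily small error.

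*Step 3 – From kernels to distances.* Write $A_2(x,x')=\langle\phi_x,\phi_{x'}\rangle$ for $x,x'\in U$. Take orthonormal vectors $\mathbf e_{x,l}$, for $x\in U$ and $l\le N$, and define

$$v_{x,l}:=\Big(\sqrt R\,\phi_x,\ \sqrt{R^2/2-R\,A_2(x,x)}\ \mathbf e_{x,l}\Big).$$

For $(x,l)\ne(x',l')$,

$$\|v_{x,l}-v_{x',l'}\|=\sqrt{R^2-2R\,A_2(x,x')}=R-A_2(x,x')+O(1/R).$$

Let $P$ be the uniform measure on these points, convolved with a smooth density supported in the ball of radius $1/R$. Construct $Q$ from $B_2$ in the same way and in the same dimension. For large $R$ the balls are disjoint, so every point of either support has a label in $U$. Define $\chi_{\mathcal X},\chi_{\mathcal Y}$ by applying $\chi$ to the label. Property (c) then holds for large $R$.

Each $\pi\in\Pi(P,Q)$ induces a coupling $\bar\pi$ of the labels with the same value of $m$, and every coupling of the labels arises in this way. Under $\pi\otimes\gamma$, the probability that the two $\mathcal X$-points or the two $\mathcal Y$-points share a ball is at most $2/N$. Off this event, $d_{\mathcal X}-d_{\mathcal Y}=B_2-A_2+O(1/R)$. On it, both sides are $O(R)$. The constants do not depend on $R$ or $N$, and hence

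$$\big|\mathsf{dis}(\pi,\gamma)-\mathcal E_2(\bar\pi,\bar\gamma)^{1/p}\big|=O\big(R^{-1}+R\,N^{-1/p}\big)$$

uniformly in $\pi,\gamma$. Taking $R$ and then $N$ large transfers (a) and (b) to $(P,Q)$. ∎

### A.5 Proof of Corollary 1

Any limit point $(\pi,\gamma)$ satisfies $a+b+wc=(2+w)G$. We claim that $c\ge G$. This is trivial if $G=0$. If $G>0$ and $w<w_p$, Lemma 1 forces $\tau=0$. For $p=2$ and negative type, it was shown in Appendix A.3. Hence $a=b=c=G$, which is the first assertion.

Under uniqueness, $\pi_{f_n}\to\pi_f$ and $\gamma_{g_n}\to\gamma_g$. Weak convergence of graph measures to a graph measure is equivalent to convergence of the maps in probability (Ambrosio et al., 2008, Lemma 5.4.1). Moreover, almost surely,

$$d_{\mathcal X}\big(g_n(f_n(X)),X\big)\le d_{\mathcal X}\big(g_n(f_n(X)),g(f_n(X))\big)+d_{\mathcal X}\big(g(f_n(X)),g(f(X))\big).$$

The first term has the law of $d_{\mathcal X}(g_n(Y),g(Y))$, and so tends to zero in probability. For the second, Lusin's theorem makes $g$ uniformly continuous on compact sets of $Q$-measure arbitrarily close to one. Both $f_n(X)$ and $f(X)$ have law $Q$, so this term also tends to zero in probability. The argument for $f_n\circ g_n$ is symmetric. ∎

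### A.6 Proof of Proposition 2

*The line.* The case $p=2$ is part of Theorem 2, so let $p<2$. It suffices to show that $\mathcal E(\sigma,\sigma)\le0$ for $\sigma=\pi-\gamma$, since this gives $c\ge G$. With $u=x-x'$ and $v=y-y'$,

$$\big||u|-|v|\big|^p=|u+v|^p+|u-v|^p-(|u|+|v|)^p .$$

The first two kernels are conditionally negative definite. For $p=1$, the third integrates to zero against $\sigma\otimes\sigma$. For $1<p<2$, apply

$$r^p=c_p\int_0^\infty(e^{-tr}-1+tr)\,t^{-1-p}\,dt,\qquad c_p>0,$$

to $r=|u|+|v|$. The kernel $e^{-t|u|}e^{-t|v|}$ is PSD, and $-1+t|u|+t|v|$ integrates to zero. So $(|u|+|v|)^p$ has nonnegative integral, as required.

*The plane.* The grid $Z=\{0,1,3\}\times\{0,2,6\}$ has no nontrivial self-isometry. Let $P$ and $Q$ be the laws of $z+\frac\delta2s(1,1)$ and $z+\frac\delta2\bar s(1,-1)$, smoothed at radius $\delta^2$. Here $z$ is uniform on $Z$, and $s,\bar s$ are uniform signs independent of $z$.

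Consider the two couplings that preserve $z$ and have $\bar s=-s$ or $\bar s=s$. Their displacements are $\delta s(1,0)$ and $\delta s(0,1)$, up to $O(\delta^2)$. The triangle inequality gives $\mathsf D_p\le(4+\sqrt2)\delta+O(\delta^2)$.

As $\delta\to0$, take a subsequential limit of the laws of the labels under optimal GW couplings. The limit has zero distortion on $Z$, and so preserves $z$. Given $z$, it couples two uniform signs, so $s$ is independent of $s\bar s$. Let $q_z=\mathbb P(\bar s=-s\mid z)$.

Two distinct sites in one row with opposite horizontal displacements incur distortion $2\delta+O(\delta^2)$. The same holds for a column and vertical displacements. Summing over unordered pairs, along the subsequence,

$$\liminf\frac{G^p}{\delta^p}\ge\frac{2^p}{81}\Big[\sum_{\text{same row}}q_zq_{z'}+\sum_{\text{same column}}(1-q_z)(1-q_{z'})\Big].$$

The bracket is affine in each $q_z$, so its minimum occurs at some $q\in\{0,1\}^Z$. If $k$ entries equal one, it is at least $(k-3)+(9-k-3)=3$. Thus $3G\ge(6\cdot27^{-1/p}-o(1))\delta$. For $p\ge33$ we have $6\cdot27^{-1/p}>5.42>4+\sqrt2$. ∎

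### A.7 Proof of Theorem 4

Here $p=1$. Monge pairs incur no penalty, so $\mathsf{UD}_\lambda\le\mathsf D_1=3G$ in both cases.

*Part 1.* Let $\nu$ be a probability measure on $\mathcal X\times\mathcal Y$ with marginals $\nu_1,\nu_2$. Gluing it to optimal couplings of $(\nu_1,P)$ and $(\nu_2,Q)$ and using the triangle inequality gives

$$G\le\mathcal E(\nu,\nu)+2\,\mathsf W_1(\nu_1,P)+2\,\mathsf W_1(\nu_2,Q).\tag{9}$$

For arbitrary Borel maps $f,g$, put $u=\mathsf W_1(g_\sharp Q,P)$ and $v=\mathsf W_1(f_\sharp P,Q)$. The marginals of $\mu=(\pi_f+\gamma_g)/2$ are within $u/2$ of $P$ and $v/2$ of $Q$. Identity (1) does not involve the marginals, so together with (9) it gives

$$\begin{aligned}\Delta_{1,1}(f,g)&=2\,\mathcal E(\mu,\mu)+\tfrac12\mathcal E(\pi_f,\pi_f)+\tfrac12\mathcal E(\gamma_g,\gamma_g)\\&\ge2(G-u-v)+\tfrac12(G-2v)+\tfrac12(G-2u)\\&=3G-3u-3v .\end{aligned}$$

This proves equality for $\lambda\ge3$.

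For $\lambda<3$, fix $\epsilon>0$ with $\lambda<3(1-\epsilon)$. Take atomless, fully supported measures on $[0,1]$ converging weakly to $\delta_0$ and to $(1-\epsilon)\delta_0+\epsilon\delta_1$. The identity maps give $\limsup\mathsf{UD}_\lambda\le2\lambda\epsilon$. Inequality (9) holds for arbitrary marginals and shows that $\mathsf{GW}_1$ is continuous in $\mathsf W_1$. Hence $3G\to6\epsilon(1-\epsilon)>2\lambda\epsilon$.

*Part 2.* The quantity $\mathsf{UD}_\lambda$ is nondecreasing in $\lambda$. Let $\lambda_n\to\infty$, and take $(f_n,g_n)$ within $1/n$ of the infimum. Both MMDs tend to zero. Along a subsequence, $\pi_{f_n}\to\pi$ and $\gamma_{g_n}\to\gamma$ weakly. Since the kernels are continuous and characteristic, $\pi,\gamma\in\Pi(P,Q)$. Proposition 1 and Theorem 1 now give

$$\liminf_n\mathsf{UD}_{\lambda_n}\ge\mathcal E(\pi,\pi)+\mathcal E(\gamma,\gamma)+\mathcal E(\pi,\gamma)\ge3G .\qquad∎$$
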